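# A Short Proof of Consistency and Robustness for Graphical Model Estimation under Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the regularized maximum likelihood estimator of Wang and Uhler for Gaussian distributions that are multivariate totally positive of order two (MTP₂). They showed that, under diagonal dominance, this estimator is sparsistent and its graph shrinks as the tuning parameter grows. We derive both theorems from one elementary comparison lemma. To prove the lemma, we maximize the likelihood over the M-matrices that lie entrywise above the target, and check with one matrix identity that this restriction does not change the solution. The argument also weakens the hypothesis: the required dominance factor drops from $1+\sqrt2$ to $2$, which is optimal for the robustness guarantee.

## 1 Introduction

Learning a Gaussian graphical model amounts to locating the zeros of a precision matrix. The standard estimator is the graphical lasso [16], which recovers them in high dimensions under an incoherence assumption [8]. For MTP₂ distributions, maximum likelihood estimation was studied in [6, 9]. Wang and Uhler [14] proposed a regularized version and replaced incoherence by diagonal dominance. Their main results are a *consistency guarantee* [14, Theorem 3.1], which bounds the entrywise error and excludes false edges, and a *robustness guarantee* [14, Theorem 4.1], by which no edge appears when the tuning parameter is increased. Later work on MTP₂ models concerns other estimators or other losses [4, 10, 13, 15], and we know of no other proof of these two theorems.

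The proof in [14] deforms the true correlation matrix into the shifted sample correlation matrix and follows the solution along the way. It needs an existence theorem for the estimator, continuity of the solution path, one-sided derivatives obtained from exponential family theory, and an analysis of active sets. It also needs a Schur complement lemma, applied to $p^2\times p^2$ matrices, and three continuation arguments. Our contributions are the following.

- We prove both guarantees without any of these ingredients. Apart from basic matrix algebra and concavity, the only outside input is a chi-square tail bound.
- The same proof works under weaker diagonal dominance, and gives the error bound of [14] on the largest possible range of tuning parameters.
- We show by an example that the new dominance factor in the robustness guarantee cannot be lowered.

Several of the ideas have precedents. Solving a restricted problem and then verifying the optimality conditions of the full problem is the primal-dual witness method [8, 11]. Entrywise bounds obtained by multiplying a covariance error by precision matrices appear in the analysis of CLIME [2]. For the lasso, diagonal dominance of the inverse Gram matrix is known to control the solution path [3, 7]. Finally, the entrywise inequality between the estimator and the true precision matrix is due to Wang and Uhler [14, Lemma A.5 and Section B.2]. What we add is to impose this inequality as the restriction. The witness is then diagonally dominant by construction, so an exact identity can replace both path following and Taylor expansion.

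## 2 Problem setup and notation

Inequalities between matrices are entrywise. We write $\|A\|_\infty:=\max_{i,j}|A_{ij}|$, $\operatorname{diag}(A)$ for the diagonal part of $A$, and $J$ for the all-ones matrix. By an *M-matrix* we mean a symmetric positive definite matrix with nonpositive off-diagonal entries. A Gaussian distribution is MTP₂ exactly when its precision matrix is an M-matrix [5].

As in [14], the variables are standardized. Thus $\Sigma^*$ is the true $p\times p$ correlation matrix, $K^*:=(\Sigma^*)^{-1}$, and $S$ is the sample correlation matrix of $n$ independent observations, where $n,p\ge2$. Let $M^*:=\max_iK^*_{ii}$. Every positive definite $K$ satisfies $K_{ii}(K^{-1})_{ii}\ge1$ by the Cauchy–Schwarz inequality, so $M^*\ge1$.

For symmetric $W$, put
$$\ell_W(X):=\log\det X-\operatorname{trace}(WX).$$
The estimator of [14] is
$$\hat K^\lambda:=\operatorname{argmax}\{\ell_{S-\lambda J}(X): X\text{ is an M-matrix}\}.\tag{1}$$
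The edge sets, that is, the off-diagonal supports, of $\hat K^\lambda$ and $K^*$ are denoted by $\hat E^\lambda$ and $E^*$.

We use the usual optimality conditions [6, 9]. An M-matrix $X$ maximizes $\ell_W$ over the M-matrices if and only if the gradient $G:=X^{-1}-W$ satisfies
$$G\ge0,\qquad G_{ij}=0\ \text{ whenever }X_{ij}\ne0.\tag{2}$$
These conditions are necessary because any entry, together with its transpose, can be lowered slightly, and any nonzero entry can also be raised slightly. Conversely, (2) and strict concavity give, for every M-matrix $Y\neq X$,
$$\ell_W(Y)-\ell_W(X)<\operatorname{trace}\big(G(Y-X)\big)=\sum_{i\ne j}G_{ij}Y_{ij}\le0 .$$
In particular, the maximizer is unique.

**Definition 2.1.** A symmetric matrix $A$ is *$\gamma$-strictly diagonally dominant* ($\gamma$-SDD) if $|A_{ii}|>\gamma\sum_{j\ne i}|A_{ij}|$ for every $i$.

Recall that a $1$-SDD matrix with positive diagonal is positive definite.

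## 3 Consistency guarantees

We begin with the error bound and support recovery.

**Theorem 3.1** (consistency guarantee). *Let $0<\alpha<1$, and consider a Gaussian MTP₂ distribution for which $K^*$ is $\frac{2(1+\alpha)}{1-\alpha}$-SDD. This holds, in particular, under each of the two hypotheses of [14]:*

- *$K^*\otimes K^*$ is $\frac{1+\alpha}{1-\alpha}$-SDD;*
- *$K^*$ is $\frac{1+\alpha+\sqrt{2(1+\alpha)}}{1-\alpha}$-SDD.*

*Fix any $\tau>0$, and put $C:=8\sqrt{\tau+3}/\alpha$ and $\lambda_{n,p}:=C\sqrt{(\log p)/n}$. With probability at least $1-p^{-\tau}$, the following statements hold for all $\lambda\in[\lambda_{n,p},1)$.*

*(a) The estimator $\hat K^\lambda$ exists and is unique, and $\hat E^\lambda\subseteq E^*$.*

*(b) If $\lambda\le7/8$, then*
$$\|\hat K^\lambda-K^*\|_\infty\le8M^{*2}\lambda,$$
*and $\hat E^\lambda$ contains every edge with $|K^*_{ij}|>8M^{*2}\lambda$.*

Appendix A contains the proof. The choice $\lambda=\lambda_{n,p}$ gives [14, Theorem 3.1].

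**Remark 3.2.** The statement in [14] leaves the upper bound on $\lambda$, which is a sample size requirement, implicit. Its proof goes through [14, Theorem A.1], which assumes $\lambda\le1/(8M^*)\le1/8$. Our range cannot be enlarged. For $\lambda\ge1$, the objective in (1) is unbounded along multiples of the identity. For $7/8<\lambda<1$, take $K^*=I$. By (2), the inverse of any solution has diagonal entries $1-\lambda$. Hence $\hat K^\lambda_{ii}-1\ge\lambda/(1-\lambda)>8\lambda$, whatever the data.

The theorem rests on the following deterministic lemma. It says that lowering all covariances by comparable amounts can only raise the entries of the fitted precision matrix.

**Lemma 3.3** (comparison). *Let $0<a\le b$, let $K$ be a $(2b/a)$-SDD M-matrix, and put $\Sigma:=K^{-1}$. Let $W$ be symmetric with positive diagonal, and suppose that*
$$\Sigma_{ij}-W_{ij}\ge a\ \text{ for all }i,j,\qquad \Sigma_{ij}-W_{ij}\le b\ \text{ whenever }K_{ij}\ne0.$$
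*Then $\ell_W$ has a unique maximizer $X$ over the M-matrices, and for all $i,j$,*
$$0\le X_{ij}-K_{ij}\le(a+b)X_{ii}K_{jj},\qquad X_{ii}\le K_{ii}\Sigma_{ii}/W_{ii}.$$

Off the diagonal, the lemma gives $K_{ij}\le X_{ij}\le0$. Every zero of $K$ is therefore a zero of $X$.

## 4 Robustness guarantees

The case $a=b$ of Lemma 3.3 compares the estimates at two tuning parameters. No distributional assumption is needed.

**Theorem 4.1** (robustness guarantee). *Let $0\le\lambda<\tilde\lambda<1$, and suppose that $\hat K^\lambda$ exists and is $2$-SDD. The latter holds if $\hat K^\lambda$ is $(1+\sqrt2)$-SDD or $\hat K^\lambda\otimes\hat K^\lambda$ is $1$-SDD. Then $\hat K^{\tilde\lambda}$ exists, and*
$$\hat K^{\tilde\lambda}\ge\hat K^\lambda,\qquad \hat E^{\tilde\lambda}\subseteq\hat E^\lambda .$$
*Moreover, for any $\gamma$, if $\hat K^\lambda$ (respectively, its Kronecker square) is $\gamma$-SDD, then so is $\hat K^{\tilde\lambda}$ (respectively, its Kronecker square).*

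This contains [14, Theorem 4.1]. Wang and Uhler gave a numerical example in which the factor $1$ is insufficient [14, Remark 4.3]. The next proposition, which is not used in the other proofs, shows that $2$ is the exact threshold.

**Proposition 4.2.** *For every $0<\gamma<2$ and $\lambda\in[0,1)$, there are a correlation matrix $S$ and a value $\tilde\lambda\in(\lambda,1)$ such that $\hat K^\lambda$ is $\gamma$-SDD but $\hat E^{\tilde\lambda}\not\subseteq\hat E^\lambda$.*

Both results are proved in Appendix B.

## 5 Discussion

Consistency and robustness of the estimator (1) are two instances of one comparison. In the first, the reference matrix is the true precision matrix. In the second, it is the estimate at a smaller tuning parameter. Gaussianity is used only to bound $\|S-\Sigma^*\|_\infty$, so other entrywise accurate correlation estimates, such as rank-based ones, can be substituted for $S$. The example behind Proposition 4.2 has two nodes of large degree, and it would be interesting to find the best dominance factor for graphs of a given maximum degree.

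## A Theoretical analysis in Section 3

### A.1 Proof of Theorem 3.1

*The hypotheses.* Let $r_i:=\sum_{j\ne i}|K^*_{ij}|$. Row $(i,i)$ of $K^*\otimes K^*$ has diagonal entry $(K^*_{ii})^2$ and off-diagonal absolute sum $2K^*_{ii}r_i+r_i^2$. So if $K^*\otimes K^*$ is $\gamma$-SDD, then $K^*$ is $2\gamma$-SDD. This covers the first hypothesis of [14]. The second is covered because $\sqrt{2(1+\alpha)}\ge1+\alpha$.

*Concentration.* We may assume $\lambda_{n,p}<1$. Let $V$ be the unbiased sample covariance matrix. It has $N=n$ or $N=n-1$ degrees of freedom, according to whether the mean is known, so $N\ge n/2$. For fixed $u\ne0$, the ratio $u^TVu/u^T\Sigma^*u$ is distributed as $\chi^2_N/N$. We use the tail bound [12, Example 2.11]
$$\mathbb P\big(|\chi_N^2/N-1|\ge t\big)\le2e^{-Nt^2/8},\qquad0<t<1.$$
Apply it with $t=\alpha\lambda_{n,p}/2$ to the $p^2$ vectors $e_i$ and $e_i\pm e_j$, $i<j$. All the ratios lie in $[1-t,1+t]$, except with probability at most
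$$2p^2e^{-nt^2/16}=2p^{-\tau-1}\le p^{-\tau}.$$
When they do, polarization gives $|V_{ij}-\Sigma^*_{ij}|\le t$, and also $|S_{ij}-V_{ij}|=|S_{ij}|\,\big|1-\sqrt{V_{ii}V_{jj}}\big|\le t$. Hence $\|S-\Sigma^*\|_\infty\le\alpha\lambda_{n,p}$.

*Comparison.* On this event, for any $\lambda\in[\lambda_{n,p},1)$, Lemma 3.3 applies with
$$K=K^*,\qquad W=S-\lambda J,\qquad a=(1-\alpha)\lambda,\qquad b=(1+\alpha)\lambda.$$
It gives (a), together with
$$\hat K^\lambda_{ii}\le\frac{K^*_{ii}}{1-\lambda},\qquad 0\le\hat K^\lambda_{ij}-K^*_{ij}\le\frac{2M^{*2}\lambda}{1-\lambda}.$$
For $\lambda\le3/4$, this proves the error bound in (b). For $3/4<\lambda\le7/8$, the diagonal errors are at most $M^*\lambda/(1-\lambda)\le8M^*\lambda$, and the off-diagonal errors are at most $|K^*_{ij}|\le M^*$. Both are at most $8M^{*2}\lambda$, since $M^*\ge1$. Finally, if $\hat K^\lambda_{ij}=0$, then the error bound forces $|K^*_{ij}|\le8M^{*2}\lambda$. □

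### A.2 Proof of Lemma 3.3

*Step 1: maximize over a box.* Consider the closed set
$$\mathcal B:=\{X=X^T:\ X\ge K,\ \ X_{ij}\le0\text{ for }i\ne j\}.$$
Its members are at least as diagonally dominant as $K$, so they are M-matrices. Their off-diagonal entries are bounded, so Hadamard's inequality $\det X\le\prod_iX_{ii}$ gives
$$\ell_W(X)\le\sum_i(\log X_{ii}-W_{ii}X_{ii})+\text{const}\qquad\text{on }\mathcal B.$$
Since $W_{ii}>0$, the function $\ell_W$ attains its maximum over $\mathcal B$ at some $X$. Put
$$G:=X^{-1}-W,\qquad D:=\Sigma-X^{-1},\qquad\text{so that}\quad G+D=\Sigma-W.$$
Within $\mathcal B$, an entry with $X_{ij}>K_{ij}$ can be lowered, and a nonzero entry can be raised. Therefore
$$G_{ij}\ge0\ \text{ if }X_{ij}>K_{ij},\qquad G_{ij}\le0\ \text{ if }X_{ij}\ne0.\tag{3}$$
To obtain (2), it remains to show that $G_{ij}\ge0$ also when $X_{ij}=K_{ij}$.

*Step 2: an identity.* Write $X=\operatorname{diag}(X)(I-A)$ and $K=\operatorname{diag}(K)(I-B)$. Then $0\le A\le B$, because $X\in\mathcal B$. The largest row sum $\rho$ of $B$ satisfies $2\rho<a/b\le1$. Summing geometric series,
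$$0\le X^{-1}\operatorname{diag}(X)=\sum_{k\ge0}A^k\le\sum_{k\ge0}B^k=\Sigma\operatorname{diag}(K).\tag{4}$$
Since $X_{jj}\ge K_{jj}$, it follows that $D\ge0$. Let $m:=\|D\|_\infty$. The identity $X-K=XDK$ reads
$$\frac{X_{ij}-K_{ij}}{X_{ii}K_{jj}}=\big(D-AD-DB^T+ADB^T\big)_{ij}.$$
The entries of $AD$, $DB^T$ and $ADB^T$ all lie in $[0,\rho m]$. Hence
$$\left|\frac{X_{ij}-K_{ij}}{X_{ii}K_{jj}}-D_{ij}\right|\le2\rho m.\tag{5}$$

*Step 3: remove the box.* Each pair $(i,j)$ is of one of two kinds.

- If $X_{ij}>K_{ij}$, then $K_{ij}\ne0$, and (3) gives $D_{ij}\le\Sigma_{ij}-W_{ij}\le b$.
- If $X_{ij}=K_{ij}$, then (5) gives $D_{ij}\le2\rho m$.

Thus $m\le\max(b,2\rho m)$, and so $m\le b$, because $2\rho<1$. For a pair of the second kind we now have
$$G_{ij}=\Sigma_{ij}-W_{ij}-D_{ij}\ge a-2\rho b>0.$$
Together with (3), this proves (2). So $X$ is the unique maximizer of $\ell_W$ over all M-matrices.

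The inequality $X\ge K$ holds by construction. The upper bound on $X_{ij}-K_{ij}$ follows from (5), since $m+2\rho m\le b+a$. The bound on $X_{ii}$ is the $(i,i)$ entry of (4), since $(X^{-1})_{ii}=W_{ii}$ by (2). □

## B Theoretical analysis in Section 4

### B.1 Proof of Theorem 4.1

Each of the two sufficient conditions implies $2$-SDD, by the first paragraph of Section A.1 with $\alpha=0$. Put $K=\hat K^\lambda$ and $W=S-\tilde\lambda J$. By (2), every entry of
$$K^{-1}-W=\big(K^{-1}-(S-\lambda J)\big)+(\tilde\lambda-\lambda)J$$
is at least $\tilde\lambda-\lambda$, with equality wherever $K_{ij}\ne0$. Lemma 3.3 with $a=b=\tilde\lambda-\lambda$ shows that $\hat K^{\tilde\lambda}$ exists and that $\hat K^{\tilde\lambda}\ge\hat K^\lambda$. Hence $\hat E^{\tilde\lambda}\subseteq\hat E^\lambda$.

It also follows that no ratio $|K_{ij}|/K_{ii}$ increases when $\hat K^\lambda$ is replaced by $\hat K^{\tilde\lambda}$. The corresponding ratios for the Kronecker square are products of two such ratios, so they do not increase either. This proves the last assertion. □

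### B.2 Proof of Proposition 4.2

Fix $r$ and $s$ with $1/2<r<\min(1,1/\gamma)$ and $0<s<2r-1$. Note that $s<r$. Consider the complete bipartite graph with two *hubs*, labelled $1$ and $2$, and $N$ *outer nodes*. Let $Q$ be $r/N$ times its adjacency matrix. Then $Q^3=(2r^2/N)Q$, so
$$(I-Q)^{-1}=I+\frac{Q+Q^2}{1-2r^2/N}.$$
Rescale this matrix to a correlation matrix $\Sigma$, and let $N\to\infty$. In operator norm, $Q\to0$ and $\Sigma\to I$, and the scaling factors tend to $1$. The hub–outer entry $u$ and the hub–hub entry $v$ of $\Sigma$ satisfy $Nu\to r$ and $Nv\to r^2$. For large $N$, the matrix $K:=\Sigma^{-1}$ is a $\gamma$-SDD M-matrix with $K_{12}=0$.

Put $t:=s/N$. For large $N$ we have $u>t$, and $W:=\Sigma-tJ$ is positive definite because $s<1$. So $\ell_W$ has compact superlevel sets, and hence a maximizer $X$ over the M-matrices. By uniqueness, $X$ is invariant under swapping the hubs and under permuting the outer nodes. Let $u'$, $v'$ and $w'$ be the hub–outer, hub–hub and outer–outer off-diagonal entries of $X^{-1}$. They are nonnegative, since the inverse of an M-matrix is nonnegative [1, Chapter 6]. By (2), the diagonal entries of $X^{-1}$ equal $1-t$.

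Suppose that $X_{12}=0$, and let $x:=-X_{1k}/X_{11}$ for an outer node $k$. The first row of $XX^{-1}=I$ gives
$$v'=Nxu',\qquad u'=x\big(1-t+(N-1)w'\big).$$
Since $u'\ge u-t>0$ by (2), we have $x>0$. Then (2) forces $u'=u-t$, and therefore
$$v-t\le v'\le\frac{N(u-t)^2}{1-t}.$$
If this held for arbitrarily large $N$, multiplying by $N$ and passing to the limit would give $r^2-s\le(r-s)^2$. That means $s\ge2r-1$, contrary to the choice of $s$. So $X_{12}\ne0$ for all large $N$.

Finally, take $S:=(1-\lambda)\Sigma+\lambda J$ and $\tilde\lambda:=\lambda+(1-\lambda)t$. Then $\hat K^\lambda=K/(1-\lambda)$ and $\hat K^{\tilde\lambda}=X/(1-\lambda)$. The edge between the hubs belongs to $\hat E^{\tilde\lambda}$ but not to $\hat E^\lambda$. □
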